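# A Note on the Merging of Two Flows Through a Network

Claude

*Autonomous unpublished manuscript*

*Summary*—Two integral flows, of values $p\le q$, are to be routed through an acyclic network of one-directional unit branches, each flow being allowed the full capacity. The main result is a theorem: The flows can be routed so that they merge at most $Cp^{2-\delta}q$ times, where $C$ and $\delta>0$ are absolute constants. For $p=q$ this lowers the exponent of the known cubic bound. The theorem is applied to acyclic reduced networks with one input and several outputs, where it gives a lower bound on the cut value in terms of the number of merging nodes. The proof gives no numerical value for $\delta$.

CONSIDER an acyclic network of one-directional branches, each of capacity one, parallel branches being permitted. Suppose that $p$ units can flow between one pair of terminals and $q\ge p$ units between another pair. The two inputs may coincide. The first flow can be carried by $p$ branch-disjoint *red* paths, and the second by $q$ branch-disjoint *blue* paths. A red and a blue path may use the same branch. By a *merging* we mean a maximal common portion of a red and a blue path, containing at least one branch. Thus $p$ rows crossing $q$ columns, with a common branch at each crossing, have $pq$ mergings.

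Elias, Feinstein, and Shannon¹ prove the cut-set theorem by passing to a *reduced* network, in which every branch belongs to a minimum cut-set. Their theorem is an equality and cannot be sharpened, but one may ask how far the simplicity of reduced networks extends. With one output and unit branches, such a network is a union of branch-disjoint paths. With two outputs some mergings survive the reduction, and these are the places where signals may have to be coded together.²

*Theorem:* There are absolute constants $C$ and $\delta>0$ such that, in every network of the kind described, the paths can be chosen with at most $Cp^{2-\delta}q$ mergings.

Langberg, Sprintson, and Bruck³ proved a cubic bound for $p=q$. Han⁴ obtained $pq(p+q)/2$, and showed that the growth is linear in $q$ for fixed $p$. Xu, Shang, and Han⁵ improved the lower-order terms and gave networks requiring $2pq-p-q+1$ mergings, so the dependence on $q$ in the theorem is best possible. We know of no earlier bound of order less than $p^3$ for $p=q$. Below, $C$ denotes an absolute constant which may change from line to line.

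We first recover the cubic bound in geometrical form. Choose the paths with the fewest mergings, and set aside those which take part in none. Form a graph in which each merging is a *shared* edge, running from a merge vertex to a split vertex. The remaining portions of the paths, even those containing no branch, become *red-only* and *blue-only* edges. The first and last portions are rays. Every vertex has one edge of each kind.

This graph is acyclic, and it remains so when the blue-only edges are reversed. Otherwise some cycle follows blue-only edges forward and other edges backward. It must use a blue-only edge, and must then go back along the red-only edge entering the same merge vertex. Remove the red edges of the cycle from the red flow, and add its blue-only edges. The result is again a system of branch-disjoint red paths. Its mergings can begin only at merge vertices whose red-only edge is still used, so there are fewer of them, a contradiction. The same holds with the colors exchanged.

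We may therefore give the vertices coordinates $(t,x,y)$ whose increments have the signs $(+,+,+)$ on shared edges, $(+,+,-)$ on red-only edges, and $(+,-,+)$ on blue-only edges. Draw the edges and rays straight, with these signs. The red-only and blue-only edges together form at most $p+q$ further paths, which we call *green*. After a small perturbation we have a *configuration*, meaning three finite families of polygonal curves with these properties.

1) On a red curve $t$ and $x$ increase strictly through all real values. On a blue curve $t$ and $y$ do so, and on a green curve $x$ and $-y$ do so.
2) Each edge belongs to two curves of different colors. Each vertex belongs to three curves, one of each color.
3) In the projection on any coordinate plane, edges do not overlap, and three edges meet only at a common vertex.

Permuting $-t,x,y$ permutes the colors, so the three families play the same role. We call $y$ the *height*. A rising edge of a red curve is also blue, and a falling edge is also green. This gives the *crossing rule*: no more red curves cross a horizontal rectangle upward than there are blue curves crossing it, and no more cross it downward than there are green curves crossing it. Likewise, no more blue curves cross a rectangle $x=\text{const}$ in the direction of decreasing $x$ than there are green curves crossing it.

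Curves $r,b,g$ of the three colors define monotone functions $x_r(t)$, $y_b(t)$, $y_g(x)$. The equations
$$x=x_r(t),\qquad y=y_b(t)=y_g(x)$$
have exactly one solution, the *point* of the triple. It need not lie on any of the curves. Every vertex, however, is the point of its own three curves, so there are at most $pq(p+q)$ vertices.

We turn to the harder assertion, that a power can be saved. A *box* is a product of three bounded intervals. For a box $Q$, count the curves of each color which meet it, and let $m$ and $n$ be the least and greatest of these counts. Let $N$ be the number of vertices in $Q$. Let $T$ be the number of triples whose three curves meet $Q$ and whose point lies in $Q$, so that $N\le T\le n^3$. Put $S=m^{3/2}n^{5/4}$. We shall show that, for some $0<\theta<1$, every box in every configuration satisfies
$$N\le C\,T^{\theta}S^{1-\theta}.\tag{1}$$

The plan is to show that, if (1) fails, there are large configurations in which nearly every triple counted by $T$ passes close to its point. The crossing rule will then be shown to forbid this.

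A *subdivision* of $Q$ is a finite collection of disjoint boxes $Q_i\subset Q$ containing all its vertices. For any subdivision $\sum T_i\le T$. The *range* of a blue or green curve over a rectangle of the $(t,x)$-plane is the set of values of $y_b(t)$ or $y_g(x)$ there. We need four elementary facts.

(A) *The count of one color in a box is at most twelve times the sum of the other two.*

Without changing the counts, we may suppose the box closed and its faces in general position. Let the counts be $n_r,n_b,n_g$. Let a face $t=\text{const}$ be crossed by $e_0$ shared, $e_1$ red-only, and $e_2$ blue-only edges. Then $e_0+e_1\le n_r$ and $e_0+e_2\le n_b$. The part of a green curve projecting into this face is connected, and its crossings alternate in direction, so $|e_1-e_2|\le n_g$. Thus the number of crossings is at most twice the sum of any two counts. By symmetry this holds on all six faces, and every curve meeting the box crosses a face.

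(B) *Let $\Phi(t,x)$ be nondecreasing in both variables on a rectangle. Let the band on which $\Phi$ lies in a given interval be met by $s$ curves from a family of increasing curves. Then any finite subset of the band can be covered by disjoint closed rectangles in the band, met by $s_i$ of the curves, with $\sum s_i^{11/10}\le Cs^{11/10}$.*

Let $v_1,v_2,\dots$ be the maximal points of the finite set, in order of increasing $t$. Let $\Delta[i,j]$ consist of the points dominated by at least one of $v_i,\dots,v_j$ and by none of the others. For $i\le k\le j$, this region is the disjoint union of $\Delta[i,k-1]$, $\Delta[k+1,j]$, and a rectangle with corner $v_k$.

No increasing curve meets both $\Delta[i,k-1]$ and $\Delta[k,j]$. Choose the least $k$ for which $\Delta[k+1,j]$ is met by at most half the curves meeting $\Delta[i,j]$. Then $\Delta[i,k-1]$ is also met by at most half. Repeating this, we divide the whole dominated region into rectangles. Each rectangle of depth $a$ is met by at most $2^{-a}s$ curves, and each curve meets at most one rectangle of each depth.

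Do the same from the minimal points, and intersect the two systems. The intersections lie in the band. Those of depths $a,a'$ contribute at most $2^{-\max(a,a')/10}s^{11/10}$, and this is summable. Finally, shrink each rectangle to the closed rectangle spanned by the given points in it.

(C) *A box with $m\ge1$ has a subdivision with $n_i\le Cm$ and $\sum m_i^{3/2}\le Cnm^{1/2}$. In particular, there is $c_0>0$ such that $\sum S_i\le S/2$ whenever $m\le c_0n$.*

By symmetry let red have the least count. Let $\Phi(t,x)$ be the number of blue curves having a point in $Q$ whose first two coordinates are at most $t$ and $x$. Divide its values into at most $2n/m$ intervals of length $m$. Apply (B) to the vertices in each band and the red curves meeting $Q$. Give each rectangle the full height of $Q$.

A blue curve meeting one of these boxes either contributes to the increase of $\Phi$ across the rectangle, or is already counted at its lower corner $(t_0,x_0)$. In the second case, with boundedly many exceptions, it meets the plane $x=x_0$ inside $Q$ on a shared edge. There are at most $m$ such edges. Each box therefore meets at most $Cm$ blue curves, and (A) and (B) give the stated bounds. They imply $\sum S_i\le C(m/n)^{1/4}S$.

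(D) *If $0<\epsilon<1$, $T\le\epsilon n^3$, and $n$ is sufficiently large in terms of $\epsilon$, there is a subdivision with $\sum S_i\le C\epsilon^{1/15}n^{11/4}$.*

Use only curves meeting $Q$, and let $H$ be its interval of heights. Cut its $t$-interval into $O(1/\epsilon)$ parts, in each of which at most $\epsilon n$ blue curves pass an endpoint of $H$. Cut its $x$-interval similarly for the green curves.

In each resulting cell, consider the curves whose ranges meet $H$, and let $\Phi$ count their pairs with $y_b(t)>y_g(x)$. Along a red curve, each unit increase of $\Phi$ is a triple counted by $T$, except for at most $\epsilon^2n^2$ pairs whose ranges both leave $H$. Take bands of width $\epsilon^2n^2$. A red curve meets $O(1/\epsilon)$ cells, so there are at most $Cn/\epsilon$ incidences between red curves and bands. By (B) we obtain rectangles, met by $s_in$ red curves, with
$$\sum s_i^{11/10}\le C/\epsilon .$$
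Over each rectangle at most $C\epsilon^2n^2$ blue–green pairs have intersecting ranges.

Put $\kappa=\epsilon^{8/3}$. If $s_i\le\kappa$, give the rectangle the full height $H$. These boxes contribute at most $C\kappa^{2/5}\epsilon^{-1}n^{11/4}$.

For any other rectangle, enlarge the ranges slightly to make their endpoints distinct, and sweep $H$ upward. If an interval begins at a height covered by $\alpha$ blue and $\alpha'$ green ranges, end it at the endpoint which brings the number of blue endpoints passed above $\alpha/2$, or the number of green endpoints above $\alpha'/2$. It then meets at most $3\alpha/2$ blue and $3\alpha'/2$ green ranges. Unless it is the last interval, at least $\alpha\alpha'/4$ intersections of ranges begin or end in it, counting its upper endpoint. Hence $\sum\alpha\alpha'\le C\epsilon^2n^2$.

By (A), every box has $S\le Cn_r^{3/4}n_bn_g$. These boxes therefore contribute at most
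$$C\epsilon^2n^{11/4}\sum_{s_i>\kappa}s_i^{3/4}\le C\epsilon\kappa^{-7/20}n^{11/4}.$$
Both contributions have the order required.

Suppose now that (1) fails for every $\theta<1$. For given $\theta$, maximize $N/(T^\theta S^{1-\theta})$ over all configurations and all boxes with $N\ge1$ and $n\le n_0$. Only finitely many values occur. By increasing $n_0$ we can make the maximum, and hence $n$, as large as we please. We obtain maximizing boxes $Q$ with $\theta\to1$ and $n\to\infty$. By maximality and Hölder's inequality, any disjoint boxes in $Q$ satisfy
$$\frac{\sum N_i}{N}\le\Big(\frac{\sum T_i}{T}\Big)^{\theta}\Big(\frac{\sum S_i}{S}\Big)^{1-\theta}.\tag{2}$$
Every subdivision thus has $\sum S_i\ge S$. From (C) and (D) we get $m>c_0n$ and $T\ge c_1n^3$, with $c_1>0$ absolute.

For a box $Q'\subset Q$, let $T_0(Q')$ count the triples of $Q$ whose point is in $Q'$, whether or not their curves meet $Q'$. The rest of $Q$ consists of at most six boxes. Applying (2) to all seven boxes, and then to those six, gives uniformly in $Q'$
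$$T_0(Q')-T(Q')=o(n^3),\qquad \frac{T_0(Q')}{T}\le\frac{N(Q')}{N}+o(1).\tag{3}$$
If $m(Q')>c_0n(Q')$, then $T(Q')/T\le CS(Q')/S$, and (2) gives $N(Q')/N\le CS(Q')/S$. By (C) and induction on $S(Q')$, this last inequality extends to all $Q'$ with the same constant. Consequently
$$T_0(Q')\le C\,m(Q')^{3/2}n^{3/2}+o(n^3).\tag{4}$$

It remains to show that such a sequence is impossible. Retain only the curves meeting $Q$, and pass to an ultraproduct. Counting measures divided by $n$, $n^2$, and $n^3$ become Loeb measures on curves, pairs, and triples. We use two standard properties: these measures satisfy Fubini's theorem, and every measurable set differs from an internal set by a null set.⁶ From now on, numbers of curves mean their measures. Boxes and heights used in counting may be any internal ones.

By general position, only $O(n^2)$ triple points share a coordinate. We may therefore rescale the axes monotonically so that $Q$ is the unit cube and the standard parts of its triple points have a distribution $\nu$ with uniform marginals. Its total mass is at least $c_1$. Statements about almost every triple refer to triples with point in $Q$. The first part of (3) becomes:

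(E) *For any box in $Q$, almost every triple whose point is in the box has all three curves meeting the box.*

The *shadow* of a red curve is obtained by taking its part over the unit $(t,x)$-square, truncating its height to $[0,1]$, and taking standard parts. The other colors are treated symmetrically. By the crossing rule, each height is crossed at most $2n$ times in all by these red parts. The mean length of a shadow is therefore finite, and almost every shadow is a rectifiable curve. For either of its two monotone coordinates, it meets all but countably many of the corresponding coordinate planes in at most one point.

(F) *The standard part $P$ of the triple point has the following properties.*

1) *Almost surely $P$ lies on the three shadows of its triple, and on only a null set of shadows altogether.*
2) *Almost surely it is the only point of each of these three shadows on the planes through $P$ given by that shadow's monotone coordinates.*
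3) *For almost every fixed curve, or fixed pair of curves of different colors, the distribution of $P$ gives no mass to any coordinate plane.*

That $P$ lies on its three shadows follows from (E) for rational boxes. We next show that any rectifiable shadow, say a blue one, has $\nu$-measure zero. Apart from countably many times, $x$ is a function of $t$ of bounded variation on it. The set where the derivative does not exist is null, and the set where it vanishes has null image. Neither carries mass, since the marginals are uniform. The remainder is a countable union of sets on which $x$ is strictly monotone.

Cut one such set into $K$ equal intervals of time, and take the interiors of the bounding boxes. If $x$ increases, no green curve meets two boxes; if it decreases, no red curve does. Thus $\sum m_i\le1$. By (4), the mass of the $i$th box is at most $C\min(K^{-1},m_i^{3/2})\le CK^{-1/3}m_i$. Letting $K\to\infty$ proves the claim, and Fubini's theorem gives 1).

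By 1), the distribution for almost every pair has no atom. Next, a fixed coordinate plane receives mass from only a null set of single curves. Choose a second color for which that coordinate is monotone. By Fubini's theorem, for almost every pair, each plane receiving mass from the first curve meets the shadow of the second in at most one point. Such mass would give atoms for pairs. This proves 3) for single curves, and hence 2). Finally, every coordinate is monotone on one curve of a pair, so by 2) mass on a plane would again be an atom. This completes (F).

We shall need some curves which stay close to a given point. A *frame* for red consists of a standard open rectangle $Z$ in the $(t,x)$-square and standard open intervals $J\subset J'\subset J''\subset(0,1)$ such that, for some $\sigma>0$ and standard $t_2,x_2<1$, the following hold.

1) Each of the two parts of $J''\setminus J'$ contains the ranges over $Z$ of at least $\sigma$ blue and $\sigma$ green curves. We call these curves *markers*.
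2) Each of the two parts of $J'\setminus J$ contains two disjoint intervals. The lower contains the ranges of at least $\sigma$ blue curves, and the upper those of at least $\sigma$ green curves.
3) At least $\sigma$ blue curves are below $J'$ throughout $Z$ and above $J'$ at $t_2$. At least $\sigma$ green curves are above $J'$ throughout $Z$ and below $J'$ at $x_2$.

(G) *Almost every $P$ lies in $Z\times J$ for frames with $Z\times J''$ arbitrarily small. The same holds for the other colors.*

For fixed red and green curves, the triple points have $y$ decreasing as $t$ increases. Those lying over a given nondecreasing curve of the $(t,y)$-plane therefore lie in one coordinate plane. By (F), the set of all points over such a curve has $\nu$-measure zero.

Consider the countably many sets of blue curves defined by finitely many rational inequalities on their heights at rational times. For each set of positive measure, the essential infimum and supremum of the heights are nondecreasing functions of time. Almost every $P$ avoids their completed graphs. Hence, if the blue curve of $P$ belongs to the set, a positive measure of its members pass strictly above a neighborhood of $P$, and a positive measure strictly below, in the $(t,y)$-projection.

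By (F), the blue curve of $P$ is continuous at $P$ and strictly higher at every later time. Apply the preceding observation to curves staying near $P$ for a short time, and to curves above a suitable height at $t_2$. We obtain the blue curves required in 1)–3), as near to $P$ as desired. Green curves are treated in the same way. Choose these sets successively from the outside inward, and finally choose $J$ and $Z$. This proves (G).

The central step is that red curves cannot travel in a bundle across a rectangle in which the blue and green curves do not cross.

(H) *Given a frame, let $Z_0=[t_0,t_1]\times[x_0,x_1]\subset Z$, $0<d\le\sigma$, and $\gamma=10^{-6}d$. The following cannot both hold.*

1) *At least $d$ red curves meet $Z_0\times J$.*
2) *After at most $\gamma$ blue and $\gamma$ green curves are excepted, almost no blue–green pair has ranges over $Z_0$ with a common point in $J'$.*

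Suppose both hold. Select $d$ of the red curves, and give each a *base point* in $Z_0\times J$. Call the blue and green curves which are not excepted *ordinary*. We say that blue and green curves *start* at the heights $y_b(t_0)$ and $y_g(x_0)$.

A *barrier* consists of heights $v<w<u$ in $J'$ such that a positive measure of ordinary blue curves start in $[v,w)$, and a positive measure of ordinary green curves start in $(w,u]$. Let $t_*$ be the time at which $\gamma$ of the ordinary blue curves starting below $w$ have reached $u$. Let $x_*$ be the value at which $\gamma$ of the ordinary green curves starting above $w$ have reached $v$. The frame gives $t_*\le t_2$ and $x_*\le x_2$. Hypothesis 2) shows that $Z_*=[t_0,t_*]\times[x_0,x_*]$ contains $Z_0$.

Almost every selected red curve meets $Z_*\times[v,u]$. To see this, compare the $j$th highest of the blue curves just mentioned with the $l$th lowest of the green ones, where $j/n$ and $l/n$ are small but not infinitesimal. From $(t_0,x_0)$ onward, the former height is at least $v$ and the latter at most $u$. At the base point the former is the lower, by 2). When the red curve leaves $Z_*$, their order has been reversed. Thus each red curve has a positive measure of triple points in the box, and (E) applies.

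Every barrier contains a *tight* one, in which at most $\gamma$ ordinary curves start. Indeed, list the ordinary curves starting in it by height. Cut the list into finitely many blocks of positive measure at most $\gamma/2$, with one cut at $w$. Some block with positive blue measure is immediately followed by one with positive green measure. For a tight barrier, the crossing rule allows at most $3\gamma$ red curves to cross $u$ upward over $Z_*$, and at most $3\gamma$ to cross $v$ downward.

Cut $J$ into 410 intervals, each containing $d/410$ base points. Suppose that every interval meets the ranges of a positive measure of ordinary curves of both colors. By 2), almost no ordinary range covers a whole interval, so any four consecutive intervals contain a barrier. We obtain 82 tight barriers, with at least $d/410$ base points between successive ones.

Two applications of the Erdős–Szekeres theorem give four of these along which both $t_*$ and $x_*$ are monotone. Their rectangles, in order of height, satisfy $Z_1\cap Z_4\subset Z_2\cap Z_3$. Take a red curve based between the second and third barriers. Its parts over the four rectangles are nested, and the smallest is its part over $Z_1$ or over $Z_4$. To visit that barrier, it must pass across the second barrier over $Z_2$ or across the third over $Z_3$. At most $12\gamma<d/410$ curves can do so, a contradiction.

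Some interval $I$ therefore meets the ranges of only a null set of ordinary curves of one color. Exchanging $t$ with $x$ and reversing $y$ if necessary, we may suppose that this color is green. Let $y_1$ be the top of $I$, and let $R$ be the $d/410$ red curves based in $I$.

Take the highest $\gamma$ ordinary green curves starting below $I$, and divide them into many consecutive groups of positive measure. Some group spans an interval $[w,u]$ in which at most $\gamma$ blue curves start. Property 2) of the frame supplies $v$ making this a barrier. At most $3\gamma$ blue curves cross $u$ during $[t_0,t_*]$.

For $l\le\gamma n$, with $l/n$ not infinitesimal, let $Y(x)$ be the $l$th lowest height at $x$ among the ordinary green curves starting above $I$. Then $Y(x_0)\in J'$ and $Y(x_1)>y_1$, and $Y$ falls to $u$ by $x_2$. Moreover,
$$\text{at most }3\gamma\text{ green curves project into }[x_0,x]\times[u,Y(x)].\tag{5}$$

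The curves of $R$ begin below the graph of $Y$ in the $(x,y)$-plane, and almost all must visit the barrier. At most $3\gamma$ visit it before their base points, since they would then cross $u$ upward. By (5), at most $3\gamma$ descend to $u$ without first hitting the graph. All others hit the graph by time $t_*$, at a height at least $u$.

Let $(x_M,y_M)$ be the median of these first hits along the graph. Let $R_1$ be the half with hits at $x\ge x_M$, and $R_2$ the other half. After discarding $3\gamma$ curves of $R_1$, we may assume that each has height at most $y_M$ from its base point until it reaches $x_M$. Otherwise it would have to descend through $[x_0,x_M]\times\{y_M\}$, and (5) applies.

We next find a positive measure of ordinary blue curves $B$ with the following properties.

1) They start in $[u,Y(x_0)]$ and reach $y_M$ by time $t_*$.
2) From time $t_0$ on, they have $x\le x_M$ while their height is below $y_M$.

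If half of $R_2$ is based below $y_M$, those curves cross $y_M$ upward at $x\le x_M$. Take the blue curves on the same edges. Otherwise half of $R_2$ meets $Z_0\times[y_M,y_1]$, and we take the blue curves meeting that box. Here $x_1\le x_M$. In either case, using (A) in the second, we have at least $(d/410-6\gamma)/48-\gamma>7\gamma$ curves.

Discard the excepted curves and those crossing $u$ during $[t_0,t_*]$. Also discard those which, during this time, cross $\{x_M\}\times[u,y_M]$ in the first case, or $\{x_1\}\times[u,y_1]$ in the second, with $x$ decreasing. By (5) and the crossing rule, we lose at most $7\gamma$ in all. The remainder is $B$.

For almost every $l$ and $b\in B$ we have $y_b(t_1)<Y(x_1)$. Indeed, for fixed $b$, the number of offending values of $l$ is at most the number of ordinary green ranges meeting its range in $J'$.

Thus, for $r\in R_1$ and $b\in B$, the curve $(x_r(t),y_b(t))$ crosses $Y$ after the base point of $r$ and by time $t_*$. This crossing is a triple point in $Q$. The assignment of a triple to $(r,b,l)$ is one-to-one, since it takes the $l$th of the specified green curves to be crossed. These triples therefore have positive measure.

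By (F), almost surely both $r$ and $b$ are infinitesimally close to the triple point at its time. If the point has $x\le x_M$, the restriction on $R_1$ forces its height to be infinitesimally close to $y_M$. By (F) again, its standard part is then determined by $b$ and $l$. If it has $x>x_M$, the restriction on $B$ forces $x$ to be infinitesimally close to $x_M$, and its standard part is determined by $r$ and $l$. In either case a positive measure of triples have points lying on a positive measure of shadows. This contradicts (F) and proves (H).

Say that a red curve *transits* a standard point $(t',x')\in Z$ if its shadow lies over that point at a height in $J$, and its projection also has points of $Z$ strictly before and strictly after it in both coordinates.

(I) *Only a null set of red curves can transit any one point of $Z$.*

Otherwise, by overspill, a positive measure of these curves meet $Z_0\times J$ for an infinitesimal rectangle $Z_0$ about the point. A blue or green range over $Z_0$ which meets $J'$ and leaves $J''$ passes a whole set of markers of the other color. A positive measure of such curves would give mass to the plane $t=t'$ or $x=x'$. Almost all ranges meeting $J'$ therefore lie in $J''$.

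If two such ranges intersect, the decreasing curve $y_b(t)=y_g(x)$ meets $Z_0$. Each of our red curves crosses it inside $Z$, with $t$ or $x$ in the corresponding side of $Z_0$, and hence at a height in $J''$. Again these triples lie on the two planes, so such pairs form a null set. This contradicts (H), and (I) follows.

We can now finish the proof of (1). About a typical point in the support of $\nu$, choose a frame for blue. Choose a frame for red with the closure of $Z\times J''$ inside the innermost box of the blue frame.

By (F), there are rational times $s_1<s_2<s_3<s_4$, a number $\eta>0$, and a positive measure of red curves which stay in $Z\times J$ during $[s_1,s_4]$ and advance more than $\eta$ in $x$ during each of $[s_1,s_2]$ and $[s_3,s_4]$. Since shadows have finite mean length, we can choose $\tau\in(s_2,s_3)$ so that the mean number of points of a green shadow on $t=\tau$ is finite. Let $X(g)$ be the set of their $x$-coordinates.

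Keep a positive measure of the red curves whose positions $x_r(\tau)$ lie in an interval shorter than $\eta$. Let $F$ be the distribution function of the standard parts of these positions. It is continuous by (I). We consider only values of $x$ with positive mass on both sides.

Call $g$ *active* on a standard interval if its range there contains the heights $y_b(\tau)\in J'$ of a positive measure of blue curves. Let $V(g)$ be the set of $\xi$ such that $g$ is active on every neighborhood of $\xi$. By compactness, a closed interval on which $g$ is active meets $V(g)$. We claim that, for almost every $g$,
$$F(V(g))\subset F(X(g)).\tag{6}$$

Let $g$ be active on a short interval about $\xi$. A red curve to its left at time $\tau$ subsequently passes the whole interval. On the way it produces triple points with $g$ and the blue curves witnessing activity. Their heights lie in $J''$ unless $g$ is above $J''$ at $x_r(\tau)$, in which case we use the upper blue markers instead. Similarly, red curves to the right give points before time $\tau$.

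By (F), the shadow of $g$ thus has points with $t\ge\tau$ and with $t\le\tau$ in any $x$-interval containing positive $F$-mass on each side of $\xi$. Being connected, it meets $t=\tau$ in that interval. Since $X(g)$ is finite, (6) follows.

Let $\mu$ be the mean of the counting measures on the sets $F(V(g))$. By (6) it is finite. We show that it is carried by the countably many values which $F$ takes on intervals of constancy.

Otherwise, for a positive measure of $g$, some $\xi\in V(g)$ has positive $F$-mass arbitrarily near it on both sides. By (6), it is isolated in $V(g)$. A fixed set of blue curves, of positive measure, then witnesses activity on every neighborhood of $\xi$. Also $y_g(x)\in J''$ near $\xi$, since otherwise the markers would give $g$ mass on the plane $x=\xi$, contrary to (F).

Form triple points from $g$, one of these blue curves, and red curves whose positions at $\tau$ approach $\xi$ from the left. Almost surely the points have $x<\xi$. They converge to the first point $P'$ of the green shadow on $x=\xi$. Thus almost all these blue shadows pass through $P'$.

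By (F), the points just used are strictly after $P'$ in both $t$ and $y$. Those obtained from red curves on the right are strictly before it in both. A positive measure of blue curves therefore transit one point in the blue frame, contrary to the blue form of (I).

It follows that $\mu$ is a finite atomic measure, and so has derivative zero almost everywhere. Choose a closed interval of values of $F$, of length $0<d\le\sigma$ and $\mu$-measure less than $10^{-6}d$. Let $[x_0,x_1]$ be its inverse image. Then $d$ red curves meet $\{\tau\}\times[x_0,x_1]\times J$, while fewer than $10^{-6}d$ green curves are active on $[x_0,x_1]$. Excepting these contradicts (H). This establishes (1).

Put $\delta=(1-\theta)/4$. From (1), every box has $N\le Cn^{3-\delta}$. We deduce, by induction on $n$, that $N\le C_1m^{3/2}n^{3/2-\delta}$ for a suitable constant $C_1$. When $m/n$ exceeds a small fixed constant, this is immediate. Otherwise (C) and the inductive hypothesis give
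$$N\le CC_1\,m^{2-\delta}n,\tag{7}$$
which is smaller than required, since $\delta<1/2$. Once the induction is complete, (C) gives (7) for every box. A box containing all vertices of our original configuration has $m\le p$ and $n\le2q$. The theorem is proved.

The argument by contradiction does not evaluate $\delta$, and we have not determined the best exponent.

The theorem also applies to a network with one input and $k\ge2$ outputs, each of which is to receive the same $h$ units of information. Call an acyclic network of one-directional unit branches *reduced* for this problem if it satisfies two conditions.

1) Every cut-set separating the input from an output has value at least $h$.
2) Deleting any branch destroys condition 1).

Let $L$ be the number of nonterminal nodes with two incoming branches and one outgoing branch. Then
$$L\le Ck^2h^{3-\delta},\qquad\text{or equivalently}\qquad h\ge\big(L/Ck^2\big)^{1/(3-\delta)}.$$

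To prove this, take one such node. By 2), each incoming branch is used by every system of $h$ branch-disjoint paths to some output. The two outputs are different, since only one unit can leave the node. Every choice of paths to these two outputs therefore has a merging which begins at the node. By the theorem, each pair of outputs accounts for at most $Ch^{3-\delta}$ nodes, and summing over the pairs gives the result. These are the nodes counted as encoding nodes by Langberg, Sprintson, and Bruck,³ whose bound was $h^3k^2$.

ACKNOWLEDGMENT

The third family of alternating paths, and the counting of triples which gives the cubic bound, come from the work of Langberg, Sprintson, and Bruck³ and its development by Han and coauthors.⁴˒⁵ The general plan of turning a loss at one scale into a saving in the exponent was suggested by work of Gowers and Long⁷ on a different ordering problem.

---

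¹ P. Elias, A. Feinstein, and C. E. Shannon, "A note on the maximum flow through a network," *IRE Trans. Inform. Theory*, vol. 2, pp. 117–119, 1956.

² R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inform. Theory*, vol. 46, pp. 1204–1216, 2000.

³ M. Langberg, A. Sprintson, and J. Bruck, "The encoding complexity of network coding," *IEEE Trans. Inform. Theory*, vol. 52, pp. 2386–2397, 2006.

⁴ G. Han, "Menger's paths with minimum mergings," arXiv:0805.4059.

⁵ L. Xu, W. Shang, and G. Han, "A graph theoretical approach to network encoding complexity," arXiv:1202.0747.

⁶ The measure is due to Loeb and this form of Fubini's theorem to Keisler. For ultraproducts of finite sets, see G. Elek and B. Szegedy, "A measure-theoretic approach to the theory of dense hypergraphs," *Adv. Math.*, vol. 231, pp. 1731–1772, 2012.

⁷ W. T. Gowers and J. Long, "The length of an $s$-increasing sequence of $r$-tuples," *Combin. Probab. Comput.*, vol. 30, 2021.
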